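# Transfer of Value Functions at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a set of solved source tasks can reduce the Bellman error on a new task. Tirinzoni, Rodriguez Sanchez and Restelli analyzed a variational method for this problem with linear value functions. Their bound contains twice the approximation error, a term of order $N^{-1/2}$ even on noiseless tasks, and a term $d\log N/N$ however close the sources are to the target. We prove that their posterior, with a narrow prior and a temperature selected from the data, satisfies a dimension-free oracle inequality with leading constant one. The remainder adapts to the distance from the nearest source and to the noise level, and is $O(\log N/N)$ on noiseless realizable tasks. Under mild conditions, a lower bound matches it up to a universal constant, including every logarithm.

## 1 Introduction

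A reinforcement learning (RL) agent that has solved some *source tasks* should need few samples to solve a similar *target task* [20]. A theory of transfer should say how this number depends on the similarity between the tasks, and whether a better algorithm could lower it.

Tirinzoni, Rodriguez Sanchez and Restelli [21] turn the source value functions into a Gaussian or Gaussian-mixture prior and fit a variational posterior to the temporal difference (TD) errors on the target. Their main theorem bounds the expected Bellman error under this posterior. The similarity between tasks enters only a lower-order term of that bound, and the full dimension of the weights is paid for even when a source already solves the target.

We determine the optimal form of the statistical error in this theorem. In normalized units, suppose that some weight vector has mean squared TD error $L$ and lies at distance $\Delta$ from one of $M$ sources. We show that the posterior exceeds $L$ by $O(\sqrt{L\rho}+\rho)$ with probability $1-\delta$, where

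$$\rho=\frac{\Delta^2}{N}\Big(\min\{\log|\mathcal A|,\kappa\}+\log\frac{e}{r}\Big)+\frac1N\log\frac{2M}{\delta},\qquad r=\min\Big\{1,\;L+\frac{\Delta^2+1}{N}\Big\}.$$

Here $\mathcal A$ is the action set and $\kappa$ is the mellowmax parameter. The algorithm knows neither $L$ nor $\Delta$. We also give a matching lower bound. General results for smooth multi-output losses [16] would give $\Delta^2\log^3(N|\mathcal A|)/N$ for the first term, and the chaining bounds of [12] give a product of two logarithms. To obtain a sum we prove a localized inequality for squared TD errors, which are not convex in the weights.

## 2 Preliminaries

The target task is a Markov decision process with finite action set $\mathcal A$, discount $\gamma\in[0,1)$ and rewards $|\mathcal R(s,a)|\le R_{max}$. Put $H=2R_{max}/(1-\gamma)$. As in [21], value functions are linear, $Q_w=w^T\phi$, and bounded. Precisely, $\|\phi(s,a)\|\le1$, and $\mathcal W\subset\mathbb R^d$ is a compact convex set with $|Q_w|\le H/2$ for $w\in\mathcal W$. For features of norm $\phi_{max}$, multiply all distances and bandwidths below by $\phi_{max}$. Since Gaussians have unbounded support, a weight outside $\mathcal W$ is projected onto $\mathcal W$ before it is used.

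The mellowmax [4] of $x\in\mathbb R^{\mathcal A}$ is $\operatorname{mm}_a x_a=\kappa^{-1}\log\big(|\mathcal A|^{-1}\sum_a e^{\kappa x_a}\big)$. The TD error of a transition $(s,a,s')$ is

$$\widetilde b(w)=\mathcal R(s,a)+\gamma\operatorname{mm}_{a'}Q_w(s',a')-Q_w(s,a).$$

It is bounded by $H$ and is $2$-Lipschitz in $w$. Its mean given $(s,a)$ is the mellow Bellman residual $\widetilde B_w(s,a)$. The dataset $D$ has $N$ i.i.d. transitions, with $(s,a)$ drawn from an unknown distribution $\nu$. Writing $v(w)=\mathbb E_\nu\operatorname{Var}[\widetilde b(w)\mid s,a]$, we define

$$L(w)=\mathbb E\,\widetilde b(w)^2=\|\widetilde B_w\|_\nu^2+v(w),\qquad \widehat L(w)=\frac1N\sum_{i=1}^N\widetilde b_i(w)^2 .$$

Finally, let

$$K=\min\{|\mathcal A|,e^{\kappa H}\},\qquad \ell(r)=\log\frac{eKH^2}{r}\quad(0<r\le H^2).$$

We call $K$ the effective number of actions. The letters $C,c$ denote positive universal constants whose values may change between occurrences.

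## 3 Variational Transfer with a Selected Temperature

### 3.1 Priors and Posteriors

We use a prior that is independent of $D$ and has the form

$$p=\frac1M\sum_{j=1}^M\mathcal N(w_j,\Sigma),\qquad \Sigma\succ0,\qquad \sigma^2=\|\Sigma\|_{op}.$$

The mixture method of [21] takes the source weights as the $w_j$ and $\Sigma=\sigma^2I$. Their Gaussian method is the case $M=1$, centered at the mean of the source weights. Define

$$\Delta(w)=\sigma\min_j\|\Sigma^{-1/2}(w-w_j)\|.$$

Rescaling $\Sigma$ does not change $\Delta(w)$. For the mixture prior it is the Euclidean distance to the nearest source.

The variational family $\{q_\xi\}$ can be any family that contains $\mathcal N(w,\Sigma)$ for all $w\in\mathcal W$. Both families of [21] qualify. At temperature $\lambda$, the estimator of [21] minimizes

$$\mathbb E_{q_\xi}\widehat L+\frac\lambda N KL(q_\xi\|p).\tag{1}$$

### 3.2 Algorithm

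Fix $\delta\in(0,1)$, and let $c_0$ be the universal constant of Lemma 4. For $\eta\in(0,1]$ and $r\in[H^2/N,H^2]$, set

$$\Gamma(\xi,r)=\sigma^2\ell(r)\big(KL(q_\xi\|p)+d\big)+H^2\log\frac{2M}\delta,$$

$$\mathcal L(\xi,\eta,r)=(1+\eta)\,\mathbb E_{q_\xi}\widehat L+\eta r+\frac{c_0}{\eta N}\Gamma(\xi,r).\tag{2}$$

For fixed $(\eta,r)$, minimizing (2) is the same as minimizing (1) with

$$\lambda=\frac{c_0\,\sigma^2\ell(r)}{\eta(1+\eta)}.\tag{3}$$

Our algorithm minimizes (2) over $(\xi,\eta,r)$, up to an additive error $H^2/N$. It therefore fits the posterior of [21] and uses (2) to choose the temperature.

## 4 Theoretical Analysis

We first ask how well squared TD errors can correlate with noise. The answer should depend only on the radius of the set of weights and on their empirical error.

**Theorem 1.** *Fix $N$ transitions and $r\in(0,H^2]$. Let $T\subseteq\mathcal W$ be a nonempty subset of a ball of radius $R$, with $\widehat L\le r$ on $T$. For independent standard Gaussians $g_i$,*

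$$\mathbb E\sup_{w\in T}\sum_{i=1}^N g_i\,\widetilde b_i(w)^2\le C R\sqrt{N\,r\,\ell(r)}.$$

The proof is in Appendix A.1. We observe the maximizing weight through Gaussian noise of decreasing strength. The greedy action at each transition has to be identified only once along the way, so its entropy is paid once rather than at every scale.

We next ask what this implies for the posterior. For $\Delta\ge0$ and $L\in[0,H^2]$, define

$$r_{\Delta,L}=\min\Big\{H^2,\;L+\frac{\Delta^2+H^2}{N}\Big\},\qquad \rho(\Delta,L)=\frac{\Delta^2\,\ell(r_{\Delta,L})+H^2\log(2M/\delta)}{N}.$$

**Theorem 2.** *With probability at least $1-\delta$, both of the following hold.*

*(a) For all $\eta\in(0,1]$ and $r\in[H^2/N,H^2]$, every minimizer $\widehat\xi$ of (1) at temperature (3) satisfies*

$$\mathbb E_{q_{\widehat\xi}}L\le\inf_\xi\Big\{(1+2\eta)\,\mathbb E_{q_\xi}L+2\eta r+\frac{2c_0}{\eta N}\Gamma(\xi,r)\Big\}.$$

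*(b) Suppose the bandwidth is chosen with $\sigma^2\le H^2/(d(N+\log K))$, and let $\widehat\xi$ be the output of the algorithm of Section 3.2. Then, for every $w^*\in\mathcal W$, with $\rho=\rho(\Delta(w^*),L(w^*))$,*

$$\mathbb E_{q_{\widehat\xi}}\|\widetilde B_w\|_\nu^2\le\|\widetilde B_{w^*}\|_\nu^2+\Big(v(w^*)-\mathbb E_{q_{\widehat\xi}}v(w)\Big)+C\Big(\sqrt{L(w^*)\,\rho}+\rho\Big).\tag{4}$$

The proof is in Appendix A.2. For comparison, Theorem 2 of [21] bounds the left side of (4), for the minimizer of (1), by

$$2\|\widetilde B_{w^*}\|_\nu^2+\upsilon(w^*)+c_1\sqrt{\frac{\log(2/\delta)}N}+\frac{c_2+\lambda d\log N+\lambda\varphi}{N}+\frac{c_3}{N^2}.\tag{5}$$

There $w^*$ minimizes the Bellman error, $\upsilon(w^*)$ is a Gaussian average of $v$ around $w^*$, and $\varphi$ measures the distance to the sources. Inequality (4) differs in four ways.

- The approximation error has constant one.
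- The variance of the output is subtracted from that of the comparator.
- The dimension is absent. If a source coincides with $w^*$, the mixture method has $\rho=H^2\log(2M/\delta)/N$.
- The $N^{-1/2}$ term is multiplied by $\sqrt{L(w^*)}$. On deterministic realizable tasks the error is $O\big((\Delta(w^*)^2\log(eKN)+H^2\log(2M/\delta))/N\big)$.

Most of the gain is available for the unmodified estimator. With the bandwidth of (b), any fixed $\eta$ and $r=H^2/N$, part (a) and the comparator in Appendix A.2 give

$$\mathbb E_{q_{\widehat\xi}}L\le(1+3\eta)L(w^*)+\frac{C}{\eta N}\Big(\Delta(w^*)^2\log(eKN)+H^2\log\frac{2M}\delta\Big).$$

In one respect (5) looks stronger than our bounds. It is stated for every $\lambda>0$, and the constant $c_1$ given in the appendix of [21] contains no complexity term. This comes from their Lemma 1, which uses Hoeffding's inequality for a fixed $w$ as though it held for all $w$ at once. Appendix A.4 shows that, with those constants and small $\lambda$, no estimator satisfies (5) on all tasks.

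Our last question is whether the remainder in (4) can be reduced. By a *learner* we mean any rule, possibly randomized, that maps $D$ to a distribution $q$ on $\mathcal W$.

**Theorem 3.** *Let $\gamma\ge1/2$, $|\mathcal A|\ge2$, $M\ge2$, $\delta\le1/8$, $\Delta>0$ and $L_0\in[0,H^2]$. Write $\rho=\rho(\Delta,L_0)$, and assume*

$$\kappa\min\{\Delta,H\}\ge\max\{1,\log K\},\qquad N\ge\log^2K,\qquad \rho\le H^2.$$

*Then there are a dimension $d$, features, a set $\mathcal W$, source weights $w_1,\dots,w_M$, a deterministic task and finitely many distributions $\nu$ with the following properties. Under each $\nu$, a minimizer $w^*$ of the Bellman error on $\mathcal W$ has $L(w^*)\le L_0$ and $\min_j\|w^*-w_j\|\le\Delta$. For every learner there is a $\nu$ under which, with probability at least $\delta$,*

$$\mathbb E_q\|\widetilde B_w\|_\nu^2\ge\|\widetilde B_{w^*}\|_\nu^2+c\big(\sqrt{L_0\rho}+\rho\big).$$

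The proof is in Appendix A.3. Since $v\equiv0$ on deterministic tasks, this matches (4) for the mixture prior, jointly in $N,M,\delta,\Delta,L_0,|\mathcal A|,\kappa$ and $H$. The condition on $\kappa$ asks that mellowmax be nonlinear at the scale of the problem. For $\Delta\ge H$ it reduces to $\kappa H\ge1$. Optimality is in the worst case over $d$, and parametric bounds can be smaller in a fixed low dimension.

## 5 Related Works

The estimator (1) and the problem we study are due to [21]. Canonaco et al. [7] extend (5) to drifting task distributions and keep its form. Oracle inequalities for variational Gibbs posteriors were developed by Alquier, Ridgway and Chopin [1] through a change of measure applied to the loss. We apply it only to the distance from the sources, which allows temperatures as low as (3). Other analyses of offline transfer [8, 15] use source samples and structural assumptions on the task differences, whereas we use only source weights.

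Duan, Jin and Li [9] show that, without further assumptions, single transitions do not allow the excess Bellman error to vanish at a rate independent of the number of states. Some non-vanishing term, such as the variance difference in (4), is therefore needed. It can be removed with double samples or with completeness assumptions [2, 9], neither of which we use.

Remainders of the form $\sqrt{L\rho}+\rho$ for smooth losses come from Srebro, Sridharan and Tewari [18]. The closest general result is Theorem 1 of Reeve and Kabán [16]. Applied to a ball of known radius $\Delta$, it gives the complexity $\Delta^2\log^3(N|\mathcal A|)/N$. Lemma 2.6 of Lee [12], which rests on Talagrand's ellipsoid theorem [19], gives an analogue of our Theorem 1 with $\log(N|\mathcal A|)\log d$ in place of $\ell(r)$. Liu and Zhang [14] removed the rank logarithm from Lee's application to hypergraph sparsification. That application concerns squared seminorms, whereas TD errors change sign and have nonconvex squares.

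Our proof borrows several ideas. The link between Gaussian suprema and integrated estimation error is the subject of Zadik [23], and the direction we need is a form of chained mutual information [3]. The observation process is a version of Eldan's stochastic localization [10]. The first step of Lemma 2 is modeled on converse bounds for Gaussian broadcasting [17]. Lemma 1 uses an exponential race, as in Li and El Gamal [13]. The term $\log(H^2/r)$ in the lower bound is a coupon-collector effect familiar from proper classification [6].

## 6 Conclusion

We proved a sharp, dimension-free oracle inequality for variational transfer of value functions, and showed that its remainder is minimax optimal under the conditions of Theorem 3. As in [21], the analysis assumes i.i.d. transitions and global minimization of the objective. It does not address the cost of that minimization, or how well a narrow posterior explores when it is used to collect the data.

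## A Proofs

Dividing rewards and weights by $H$ and multiplying $\kappa$ by $H$ leaves $K$ unchanged. We therefore take $H=1$ throughout.

### A.1 Proof of Theorem 1

Say that a function $f$ on a convex set has *order $K$* if, for some random variable $\omega$,

$$f(x)=\mathbb E_\omega\max_{1\le a\le K_\omega}\big(c_{\omega a}+\langle y_{\omega a},x\rangle\big),\qquad \|y_{\omega a}\|\le1,\quad \mathbb E K_\omega\le K.$$

**Lemma 1.** *For every transition, $x\mapsto\widetilde b(x/2)$ has order $K$ on $2\mathcal W$.*

*Proof.* Let $E_a$, $a\in\mathcal A$, be independent standard exponentials. Since $\min_aE_ae^{-\kappa x_a}$ is exponential with rate $\sum_ae^{\kappa x_a}$, the expectation $\mathbb E\max_a(x_a-\kappa^{-1}\log E_a)$ equals $\operatorname{mm}_ax_a$ plus a constant. If all $|x_a|\le1/2$, only actions with $E_a\le e^\kappa\min_{a'}E_{a'}$ can attain the maximum. This set of actions does not depend on $x$, and its expected size is

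$$\frac{|\mathcal A|e^\kappa}{e^\kappa+|\mathcal A|-1}\le K.$$

The slopes $(\gamma\phi(s',a')-\phi(s,a))/2$ have norm at most one. □

**The observation process.** Let $u$ be a random vector in $\mathbb R^d$ with finitely many values. Let $S$ be its covariance, with eigenvalues $s_j$. With independent Brownian motions $W,W'$, independent of everything else, put

$$dY_t=u\,dt+dW_t,\qquad dV_t=\sqrt{2t}\,S^{1/2}u\,dt+dW'_t .$$

Let $\mathcal F_t$ be generated by both paths up to time $t$, and let $m_t=\mathbb E[u\mid\mathcal F_t]$. Write $\operatorname{mmse}(X\mid\mathcal G)=\mathbb E\|X-\mathbb E[X\mid\mathcal G]\|^2$.

We use two standard identities [11, 22]. Suppose $dO_t=\Phi_t(u)\,dt+dW_t$, with $\Phi_t$ deterministic and continuous in $t$, and let $\mathcal O_t$ be the filtration of $O$. For two laws $P'\ll P$ of $u$,

$$KL\big(P'|_{\mathcal O_\tau}\,\big\|\,P|_{\mathcal O_\tau}\big)=\frac12\int_0^\tau\mathbb E'\big\|\mathbb E'[\Phi_t(u)\mid\mathcal O_t]-\mathbb E[\Phi_t(u)\mid\mathcal O_t]\big\|^2dt,\tag{6}$$

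$$I(u;\mathcal O_\tau)=\frac12\int_0^\tau\operatorname{mmse}(\Phi_t(u)\mid\mathcal O_t)\,dt.\tag{7}$$

**Lemma 2.** *Let $X\in\mathbb R^N$ be a function of $u$, and let $g\sim\mathcal N(0,I_N)$ be coupled with $u$ in any way. Then*

$$\mathbb E\langle g,X\rangle\le12\sqrt{\mathcal E\operatorname{tr}S},\qquad\text{where }\ \mathcal E=\int_0^\infty\operatorname{mmse}(X\mid\mathcal F_t)\,dt.$$

*Proof.* Fix $\theta>0$ and put $\bar X=(\theta X,S^{1/2}u)$. Let $U$ have drift $\sqrt{2t}\,\bar X$ and standard Brownian noise. Its first block uses fresh noise, and its second block is $V$. Denote the filtrations of $U$ and $Y$ by $\mathcal U_t$ and $\mathcal Y_t$. Set $\mu(t)=\operatorname{mmse}(\bar X\mid\mathcal U_t)$. By (7),

$$J(t):=I(u;\mathcal U_t)=\int_0^t z\,\mu(z)\,dz.$$

*Step 1: bounding $\int\mu$.* Let

$$F(\tau,t)=I(u;\mathcal Y_\tau\mid\mathcal U_t)=I(u;\mathcal Y_\tau)+I(u;\mathcal U_t\mid\mathcal Y_\tau)-J(t).$$

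Applying (7) conditionally gives

$$\partial_\tau F=\tfrac12\operatorname{mmse}(u\mid\mathcal Y_\tau,\mathcal U_t),\qquad \partial_tF=t\big(\operatorname{mmse}(\bar X\mid\mathcal Y_\tau,\mathcal U_t)-\mu(t)\big).$$

Both derivatives are continuous, because $u$ has finite range and the paths have finite-dimensional Gaussian sufficient statistics. The first is nonincreasing in $\tau$, and $F(0,t)=0$. Hence $0\le\tau\partial_\tau F\le F\le\tau\operatorname{tr}S/2$. Since $\mathcal F_t$ is contained in the join of $\mathcal Y_t$ and $\mathcal U_t$,

$$\frac d{dt}\frac{F(t,t)}t\le\frac{(\partial_tF)(t,t)}t\le\operatorname{mmse}(\bar X\mid\mathcal F_t)-\mu(t).$$

Linear estimation from $V$ gives $\operatorname{mmse}(S^{1/2}u\mid\mathcal F_t)\le\sum_js_j^2/(1+t^2s_j^2)$, whose integral is $\frac\pi2\operatorname{tr}S$. Integrating the last display therefore yields

$$\int_0^\infty\mu\le\frac{1+\pi}2\operatorname{tr}S+\theta^2\mathcal E.\tag{8}$$

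*Step 2: chaining.* The martingale $X_k=\mathbb E[\theta X\mid\mathcal U_{2^k}]$ converges in $L^2$ to $\theta\,\mathbb EX$ as $k\to-\infty$ and to $\theta X$ as $k\to\infty$. Its increments satisfy $\mathbb E\|X_{k+1}-X_k\|^2\le\mu(2^k)$.

The mean of any law $Q$ has squared norm at most $2KL(Q\|\mathcal N(0,I))$. With data processing, this gives $\mathbb E\|\mathbb E[g\mid\mathcal U_t]\|^2\le2I(g;\mathcal U_t)\le2J(t)$. Two applications of Cauchy–Schwarz give

$$\theta\,\mathbb E\langle g,X\rangle\le\sum_{k\in\mathbb Z}\sqrt{2J(2^{k+1})\mu(2^k)}\le\Big(2\sum_k2^{-k}J(2^k)\Big)^{1/2}\Big(\sum_k2^{k+1}\mu(2^k)\Big)^{1/2}.$$

Each bracket is at most $4\int\mu$. For the first, use $\sum_{k:2^k\ge z}2^{-k}\le2/z$. For the second, use that $\mu$ is nonincreasing. Insert (8) and optimize over $\theta$. □

**Lemma 3.** *Let $f$ have order $K$ on a convex set containing the range of $u$. Let $\psi(u)\in[0,1]$ have mean $\bar\psi>0$. Then*

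$$\int_0^\infty\mathbb E\big[\psi(u)\,(f(u)-f(m_t))^2\big]\,dt\le3\bar\psi\log\frac{eK}{\bar\psi}.$$

*Proof.* By Jensen's inequality and concavity of the logarithm, it suffices to treat $f(x)=\max_{a\le K}(c_a+\langle y_a,x\rangle)$. Partition the range of $u$ into sets $T_a$ on which piece $a$ is maximal. Let $p_a=\mathbb E[\psi(u)\mathbf 1\{u\in T_a\}]$, and discard indices with $p_a=0$.

Let $P^a$ be the law obtained by reweighting $u$ with the density $\psi\mathbf 1_{T_a}/p_a\le1/p_a$, keeping the same observation channel. Put $m^a_t=\mathbb E^a[u\mid\mathcal F_t]$. The region where piece $a$ is maximal is convex, so it contains $m_t^a$. Thus, under $P^a$,

$$f(u)-f(m_t)=\langle y_a,u-m_t^a\rangle+\big(f(m_t^a)-f(m_t)\big).$$

The two terms are orthogonal and $f$ is $1$-Lipschitz, so

$$\mathbb E^a(f(u)-f(m_t))^2\le\mathbb E^a\langle y_a,u-m_t^a\rangle^2+\mathbb E^a\|m_t^a-m_t\|^2.$$

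By (6) for the process $(Y,V)$ and the bound on the density, the last term has integral at most $2\log(1/p_a)$.

For the first term, work in an eigenbasis of $S$ and drop the coordinates with $s_j=0$, on which $u$ is constant. The observations up to time $t$ yield $u_j$ plus independent Gaussian noise of variance $n_j=1/(t+t^2s_j)$. Also $\mathbb E^a(u-\mathbb Eu)(u-\mathbb Eu)^T\preceq S/p_a$. Shrink the $j$-th observation towards $\mathbb Eu_j$ by the factor $s_j/(s_j+p_an_j)$. The second-moment matrix of the resulting error under $P^a$ is at most

$$\operatorname{diag}_j\ \frac1{p_a/s_j+t+t^2s_j}.$$

The conditional mean does at least as well in every direction. The integral over $t$ of each diagonal entry is

$$\int_0^\infty\frac{dz}{p_a+z+z^2}\le2+\log\frac1{p_a}.$$

The integral in the lemma is therefore at most $\sum_ap_a(2+3\log(1/p_a))$. Since $\sum_ap_a=\bar\psi$, concavity gives $\sum_ap_a\log(1/p_a)\le\bar\psi\log(K/\bar\psi)$. □

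*Proof of Theorem 1.* By continuity we may take $T$ finite. Put $f_i(x)=\widetilde b_i(x/2)$, and let $u$ maximize $\sum_ig_if_i(x)^2$ over $2T$. Then $\operatorname{tr}S\le4R^2$, and $r_i=\mathbb Ef_i(u)^2$ satisfies $\sum_ir_i\le Nr$. We claim that

$$\int_0^\infty\operatorname{mmse}(f_i(u)^2\mid\mathcal F_t)\,dt\le180\,r_i\log\frac{eK}{r_i}.\tag{9}$$

The function $z\log(eK/z)$ is concave and nondecreasing on $[0,1]$. So (9) gives $\mathcal E\le180Nr\ell(r)$ for $X=(f_i(u)^2)_i$, and Lemma 2 proves the theorem.

To prove (9), assume $r_i>0$ and write $f=f_i$. Let $u'$ be a conditionally independent copy of $u$ given $\mathcal F_t$. Put $\beta=|f(u)|$, $\beta'=|f(u')|$ and $h=|\beta-\beta'|$. We have

$$|\beta^2-\beta'^2|=2\min\{\beta,\beta'\}h+h^2,\qquad h\le|f(u)-f(m_t)|+|f(u')-f(m_t)|.$$

By exchangeability,

$$\operatorname{mmse}(\beta^2\mid\mathcal F_t)=\tfrac12\mathbb E(\beta^2-\beta'^2)^2\le16\,\mathbb E\big[\beta^2(f(u)-f(m_t))^2\big]+\mathbb Eh^4.$$

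Lemma 3 with $\psi=\beta^2$ bounds the integral of the first term by $48r_i\log(eK/r_i)$.

For the second term, define the seminorm $\|x\|_*=\mathbb E_\omega\max_a|\langle y_{\omega a},x\rangle|$, so that $h\le\|u-u'\|_*$. Each of $Z=(Y_t-tu)/\sqrt t$ and $Z'=(Y_t-tu')/\sqrt t$ is a standard Gaussian vector. With $\zeta=4\|Z\|_*^2$ and $\zeta'=4\|Z'\|_*^2$, we have $h^2\le\max\{\zeta,\zeta'\}/t$. Also $h\le\max\{\beta,\beta'\}\le1$. Hence, for any $z>0$,

$$\mathbb Eh^4\le2\,\mathbb E\min\{\beta^4,z^2/t^2\}+2\,\mathbb E\big[\min\{1,\zeta^2/t^2\}\mathbf 1\{\zeta>z\}\big].$$

The law of $\zeta$ does not depend on $t$, and $\int_0^\infty\min\{a^2,b^2/t^2\}dt=2ab$. Therefore

$$\int_0^\infty\mathbb Eh^4\,dt\le4zr_i+4\,\mathbb E[\zeta\mathbf 1\{\zeta>z\}].$$

Jensen's inequality gives $\mathbb Ee^{\zeta/16}\le\mathbb E_\omega\sum_a\mathbb Ee^{\langle y_{\omega a},Z\rangle^2/4}\le\sqrt2K$. Thus $\mathbb E[\zeta\mathbf 1\{\zeta>z\}]\le\sqrt2K(z+16)e^{-z/16}$. Taking $z=16\log(eK/r_i)$ bounds the integral by $132r_i\log(eK/r_i)$, which proves (9). □

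### A.2 Proof of Theorem 2

We use Talagrand's concentration inequality in the following form [5, Chapter 12]. For a separable class of functions with $|F|\le B$ and $\mathbb EF^2\le V$, let $Z$ be the supremum of the absolute difference between the sample mean and the expectation. For $x\ge1$, with probability at least $1-e^{-x}$,

$$Z\le2\,\mathbb EZ+C\sqrt{Vx/N}+CBx/N.\tag{10}$$

Write $x_0=\log(2M/\delta)$ and $\operatorname{dist}(w)=\min_j\|w-w_j\|$.

**Lemma 4.** *There is a universal $c_0$ such that, with probability at least $1-\delta$, for all $w\in\mathbb R^d$, $\eta\in(0,1]$ and $r\in[1/N,1]$,*

$$|L(w)-\widehat L(w)|\le\frac\eta2\big(L(w)+r\big)+\frac{c_0}{8\eta N}\big(\ell(r)\operatorname{dist}(w)^2+x_0\big).$$

*Proof.* Projection onto $\mathcal W$ does not increase distances, so we may assume that $w$ and all $w_j$ lie in $\mathcal W$. For integers $k\ge0$ and $0\le n\le\log_2N$, let $r_n=2^{-n}$, $\ell_n=\ell(r_n)\ge(n+1)/2$, and

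$$T_{jkn}=\{w\in\mathcal W:\ L(w)\le r_n,\ \ \ell_n\|w-w_j\|^2\le2^k\}.$$

These sets decrease in $n$, and $w_j\in T_{jk0}$. So for each $(j,k)$ we can fix a point $w^\circ$ that belongs to every nonempty $T_{jkn}$.

Fix a nonempty $T=T_{jkn}$. Put $R^2=2^k/\ell_n$, $\epsilon=\min\{4R,1\}$ and $F_w=\widetilde b(w)^2-\widetilde b(w^\circ)^2$. On $T$ we have $\big||\widetilde b(w)|-|\widetilde b(w^\circ)|\big|\le\epsilon$. Hence $|F_w|\le2\epsilon$ and $\mathbb EF_w^2\le4\epsilon^2r_n$. Let $Z$ be the supremum in (10) for this class, and let $\widehat r=\max\{r_n,\sup_T\widehat L\}$. Then $\ell(\widehat r)\le\ell_n$ and $\widehat r\le r_n+\widehat L(w^\circ)+Z$.

The class contains zero. Symmetrization, comparison of random signs with Gaussians, and Theorem 1 applied conditionally on $D$ give

$$\mathbb EZ\le\frac CN\,\mathbb E\sup_{w\in T}\sum_ig_i\widetilde b_i(w)^2\le C\,\mathbb E\sqrt{\frac{2^k\widehat r}N}\le C\sqrt{\frac{2^k(2r_n+\mathbb EZ)}N}.$$

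It follows that $\mathbb EZ\le C(\sqrt{r_n2^k/N}+2^k/N)$.

Apply (10) with $x=x_0+k+2+2\log(n+1)$. The failure probabilities sum to at most $\delta/2$ over $(j,k,n)$. Moreover,

$$\epsilon^2x\le\epsilon x\le x_0+k+2+\frac{8\cdot2^{k/2}\log(n+1)}{\sqrt{\ell_n}}\le C(x_0+2^k).$$

For each $(j,k)$, also apply Bernstein's inequality to $\widehat L(w^\circ)$, with failure probability $2e^{-x_0-k-2}$. These probabilities sum to at most $\delta/2$, and the variance of each summand is at most $L(w^\circ)\le r_n$. Thus, with probability at least $1-\delta$, on every $T_{jkn}$,

$$|L-\widehat L|\le C\Big(\sqrt{\frac{r_n(x_0+2^k)}N}+\frac{x_0+2^k}N\Big).$$

Given $w$ and $r$, choose the nearest $w_j$, the $n$ with $r_n/2<\max\{L(w),r\}\le r_n$, and the least $k\ge0$ with $2^k\ge\ell(r)\operatorname{dist}(w)^2$. Then $w\in T_{jkn}$ and $2^k\le1+2\ell(r)\operatorname{dist}(w)^2$. The lemma follows from $x_0\ge\log2$ and the arithmetic–geometric mean inequality. □

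*Proof of Theorem 2.* Since $\Sigma\preceq\sigma^2I$, we have $\mathbb E_p\exp(\operatorname{dist}^2/(4\sigma^2))\le2^{d/2}$. The Donsker–Varadhan inequality then gives $\mathbb E_q\operatorname{dist}^2\le4\sigma^2(KL(q\|p)+d)$ for every $q$. On the event of Lemma 4, for all $(\xi,\eta,r)$,

$$|\mathbb E_{q_\xi}L-\mathbb E_{q_\xi}\widehat L|\le\frac\eta2(\mathbb E_{q_\xi}L+r)+\frac{c_0}{2\eta N}\Gamma(\xi,r).$$

Using $(1-\eta/2)^{-1}\le1+\eta\le2$ and $(1+\eta)(1+\eta/2)\le1+2\eta$, we obtain

$$\mathbb E_{q_\xi}L\le\mathcal L(\xi,\eta,r)\le(1+2\eta)\mathbb E_{q_\xi}L+2\eta r+\frac{2c_0}{\eta N}\Gamma(\xi,r).\tag{11}$$

Part (a) follows by using the left inequality at $\widehat\xi$ and the right one at an arbitrary $\xi$.

For (b), the same argument bounds $\mathbb E_{q_{\widehat\xi}}L$ by $1/N$ plus the right side of (11), at any $(\xi,\eta,r)$. Write $L^*=L(w^*)$ and $\Delta=\Delta(w^*)$, and choose

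$$q_\xi=\mathcal N(w^*,\Sigma),\qquad r=r_{\Delta,L^*},\qquad \eta=\sqrt{\rho/(L^*+\rho)}.$$

Since $p\ge\mathcal N(w_j,\Sigma)/M$ for each $j$, we have $KL(q_\xi\|p)\le\Delta^2/(2\sigma^2)+\log M$. Also $\ell(r)\le N+\log K$, so $\sigma^2\ell(r)\le1/d$. Hence $\Gamma(\xi,r)\le CN\rho$.

The Lipschitz bound on $\widetilde b$ gives

$$\mathbb E_{q_\xi}L\le(\sqrt{L^*}+2\sigma\sqrt d)^2\le(\sqrt{L^*}+2/\sqrt N)^2.$$

Finally, $1/N\le C\rho$ and $r\le L^*+C\rho$. Substitution gives $\mathbb E_{q_{\widehat\xi}}L\le L^*+C(\sqrt{L^*\rho}+\rho)$, which is (4). □

### A.3 Proof of Theorem 3

We build the task from independent blocks, each hiding a label $\theta\in\{1,\dots,n\}$. The weights of one block are described by a point $\pi$ of the probability simplex in $\mathbb R^n$, whose vertices are $e_1,\dots,e_n$. Let $J(\pi)$ be the first index of a largest coordinate.

Fix $0<\epsilon\le1/4$. A *test* is a list of $|\mathcal A|$ functions $\pi\mapsto c_a+\epsilon\varsigma_a\pi_{j_a}$, with $|c_a|\le1/4$ and $\varsigma_a\in\{-1,0,1\}$. Its *residual* is their mellowmax. Subtracting a constant from every $c_a$ subtracts it from the residual. The null test has residual zero.

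**Lemma 5.** *Let $t_0=10^{-6}$, $n\ge2$, $x>0$ and $L_1\ge0$. Assume one of the following conditions:*

- *(I) $\kappa\epsilon\ge1/4$ and $\max\{x,L_1/\epsilon^2\}\le t_0/n^2$;*
- *(II) $n\le|\mathcal A|$, $\kappa\epsilon\ge100\log(2n)$, $x\le t_0$, $L_1\le t_0/32$ and $xL_1\le t_0^2\epsilon^2$.*

*Then there are distributions $\nu_0,\dots,\nu_n$ on finitely many tests such that, for $\theta\ge1$, the mean squared residual $R_\theta(\pi)$ under $\nu_\theta$ satisfies*

1. *$KL(\nu_\theta\|\nu_0)\le2x$ and $\min R_\theta\le L_1$;*
2. *$R_\theta(\pi)-\min R_\theta\ge G:=(\epsilon^2x+\epsilon\sqrt{xL_1})/10$ whenever $J(\pi)\ne\theta$.*

*Proof.* In both constructions the unused probability goes to the null test, and $\nu_0$ is obtained by setting the parameter $\alpha$ below to zero. Both are symmetric under permutations of the labels, so $\min R_\theta$ does not depend on $\theta\ge1$. With $J=J(\pi)$, this gives

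$$R_\theta(\pi)-\min R_\theta\ge R_\theta(\pi)-R_J(\pi).\tag{12}$$

*Case (I).* Let $\Psi(z)$ be the mellowmax of $\lfloor|\mathcal A|/2\rfloor$ copies of each of $\pm\epsilon(z-\frac12)$, with one extra zero if $|\mathcal A|$ is odd. It is convex, symmetric about $1/2$ and zero there. Moreover,

$$\frac\epsilon2\ge h:=\Psi(0)\ge\frac1\kappa\log\Big(\frac13+\frac23\cosh\frac{\kappa\epsilon}2\Big)\ge\frac\epsilon{50}.$$

The last inequality holds at $\kappa\epsilon=1/4$ and extends to larger values by convexity. Convexity of $\Psi$ gives $h-\Psi(z)\ge2h\min\{z,1-z\}$ on $[0,1]$.

Put $t=\max\{x,L_1/\epsilon^2\}$ and $\alpha=\sqrt{x/t}$. For each $j$, let $\nu_\theta$ give probability $1/(2n)$ to the residual $\Psi(\pi_j)-h$, and probability $t(1-\alpha\mathbf 1\{j=\theta\})$ to the residual $\epsilon\pi_j$. Then

$$R_\theta(\pi)=\frac1{2n}\sum_j(\Psi(\pi_j)-h)^2+t\epsilon^2(\|\pi\|^2-\alpha\pi_\theta^2).$$

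We have $KL(\nu_\theta\|\nu_0)\le\chi^2(\nu_\theta\|\nu_0)\le2t\alpha^2=2x$. Also $R_\theta(e_\theta)=t\epsilon^2(1-\alpha)$, which is zero if $t=x$ and at most $L_1$ otherwise.

If $\pi_J\le0.9$, the first term of $R_\theta(\pi)$ is at least $2h^2(1-\pi_J)^2/n^2\ge2t\epsilon^2$, so the excess is at least $t\epsilon^2$. If $\pi_J>0.9$ and $J\ne\theta$, then (12) gives an excess of at least $0.8t\alpha\epsilon^2$. Since $t\alpha\epsilon^2=\max\{\epsilon^2x,\epsilon\sqrt{xL_1}\}$, both are at least $G$.

*Case (II).* For $U\subseteq[n]=\{1,\dots,n\}$, let $f_U(\pi)$ be the mellowmax of $\lfloor|\mathcal A|/n\rfloor$ copies of each $\epsilon\pi_j$, $j\in U$, padded with zeros. Then $f_U\ge0$ and, with an empty maximum read as zero,

$$\epsilon\max_{j\in U}\pi_j-\epsilon/100\le f_U(\pi)\le\epsilon\max_{j\in U}\pi_j.$$

Also $f_U(e_\theta)=h\mathbf 1\{\theta\in U\}$ for a fixed $h\in[0.99\epsilon,\epsilon]$. Put

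$$t=\min\{t_0,\max\{x,2L_1/h^2\}\},\qquad \alpha=\sqrt{x/t},\qquad y=\max\{h/2,\sqrt{L_1/(2t_0)}\}.$$

Condition (II) gives $\alpha\le1$, $y\le1/8$, $\alpha y\le\epsilon$ and $ty^2=\max\{xh^2/4,L_1/2\}$.

Let $\chi_\theta(U)$ be $1$ if $\theta\in U$ and $-1$ otherwise. With probability $1/2$, $\nu_\theta$ selects the residual $f_{[n]}-h$. With probability $t$, it draws a uniform subset $U$ and a sign $\varsigma$ of mean $\alpha\chi_\theta(U)$, and selects the residual $f_U-h/2-y\varsigma$. Then $KL(\nu_\theta\|\nu_0)\le t\alpha^2=x$ and

$$R_\theta(\pi)=\tfrac12(f_{[n]}-h)^2+ty^2+t\Big[\mathbb E_U(f_U-h/2)^2-2\alpha y\,\mathbb E_U\chi_\theta f_U\Big].$$

In particular, $R_\theta(e_\theta)=t(h^2/4+y^2-\alpha yh)$. This is zero if $2L_1/h^2\le x$, and at most $2ty^2=L_1$ otherwise.

The square bracket always lies in $[-\epsilon^2,2\epsilon^2]$. So if $\pi_J\le0.9$, the excess is at least $\frac12(0.09\epsilon)^2-3t\epsilon^2\ge t\epsilon^2\ge t\alpha y\epsilon$.

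If $\pi_J>0.9$ and $J\ne\theta$, then $\mathbb E_U\chi_Jf_U\ge(0.89-0.1)\epsilon/2$. Since mellowmax is $1$-Lipschitz in the maximum norm, $\mathbb E_U\chi_\theta f_U\le\epsilon\pi_\theta/2\le0.05\epsilon$. By (12), the excess is at least $t\alpha y\epsilon/2$. Finally, $t\alpha y\epsilon/2=\frac\epsilon2\sqrt{x\,ty^2}\ge G$. □

**Assembling the blocks.** For $m\ge1$, let $\mathcal W$ consist of the vectors

$$w=(1/2,\ 2\epsilon\pi^1,\dots,2\epsilon\pi^m),$$

with each $\pi^i$ in the simplex. Its squared diameter is $8\epsilon^2m$.

For each block $i$ and each test, create a state with zero features that moves deterministically to its own successor. Action $a$ at the successor has feature $2c_a$ in the first coordinate and $\varsigma_ae_{j_a}/2$ in block $i$. Successors are absorbing and all rewards are zero. Then $\|\phi\|\le1$, $|Q_w|\le1/2$, and the TD error is $\gamma$ times the residual of the test.

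For labels $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$, let $\nu$ pick a uniform block $i$ and a test from $\nu_{\theta_i}$. Then

$$L(w)=\|\widetilde B_w\|_\nu^2=\frac{\gamma^2}m\sum_iR_{\theta_i}(\pi^i).$$

Its minimum is at most $L_1$. Its excess is at least $\gamma^2G$ times the fraction of blocks with $J(\pi^i)\ne\theta_i$.

**Lemma 6.** *If $x\le m\log n/(32N)$, then for every learner there is a $\boldsymbol\theta$ under which $\mathbb E_qL-\min L\ge\gamma^2G/8$ with probability at least $1/7$.*

*Proof.* Draw $\boldsymbol\theta$ uniformly, run the learner, and draw $w\sim q$. Fix a block $i$ and condition on the other labels. The divergence of the law of $D$ from the law with $\nu_0$ in block $i$ is at most $2Nx/m\le\frac1{16}\log n$. Under the latter law, $J(\pi^i)=\theta_i$ has probability $1/n$.

By data processing, the true probability $P$ of this event satisfies $\operatorname{kl}(P\|1/n)\le\frac1{16}\log n$, where $\operatorname{kl}$ is the binary divergence. For every $n\ge2$, $\operatorname{kl}(3/4\|1/n)>\frac1{16}\log n$, so $P\le3/4$.

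The $q$-average of the fraction of wrong blocks thus lies in $[0,1]$ and has mean at least $1/4$. It is at least $1/8$ with probability at least $1/7$, and the same holds for some fixed $\boldsymbol\theta$. □

*Proof of Theorem 3.* With $r=r_{\Delta,L_0}$, split $\rho$ into

$$\rho_1=\frac{\log M}N,\quad \rho_2=\frac{\log(2/\delta)}N,\quad \rho_3=\frac{\Delta^2\log(e/r)}N,\quad \rho_4=\frac{\Delta^2\log K}N.$$

Each is at most one, and $\rho_2\ge1/N$. Let $c_\star$ be a sufficiently small universal constant, and take $L_1=c_\star L_0$. Each construction below forces an excess of at least $cG$ with probability at least $\delta$. We show that the largest of their values $\epsilon^2x$ is at least $c\rho$, which proves the theorem.

*The number of sources.* Take $n=2$, $\epsilon=1/4$, $m=\lfloor\log_2M\rfloor$ and $x=c_\star m/N$. Condition (I) and Lemma 6 apply, and $\epsilon^2x\ge c\rho_1$. As sources, take one minimizer for each of the $2^m\le M$ label vectors, with repetitions if needed.

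*The confidence level.* Take $n=2$, $\epsilon=1/4$, $m=1$ and $x=c_\star\rho_2$, with a minimizer for each label among the sources. Condition (I) holds. The Hellinger affinity of $\nu_1$ and $\nu_2$ is $1-t(1-\sqrt{1-\alpha})^2\ge1-x$. By Le Cam's bound, every guess of the label errs under one of the two labels with probability at least

$$\tfrac14(1-x)^{2N}\ge\tfrac14(\delta/2)^{4c_\star}\ge\delta.$$

Apply this to the more likely value of $J(\pi)$ under $q$. When that guess is wrong, the excess is at least $\gamma^2G/2$. Here $\epsilon^2x\ge c\rho_2$.

For the remaining two terms put $\bar\Delta=\min\{\Delta,1\}$, and take

$$\epsilon=\bar\Delta/4,\qquad m=\max\{1,\lfloor\Delta^2\rfloor\},\qquad x=c_\star m\log n/N,$$

with $n$ chosen below. Then $\Delta^2/2\le m\bar\Delta^2\le\Delta^2$. The diameter of $\mathcal W$ is at most $\Delta$, so the sources may be any points of $\mathcal W$. The condition of Lemma 6 holds, and $\epsilon^2x\ge c\Delta^2\log n/N$.

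*The noise level.* If $r>\bar\Delta^2$, then $\Delta<1$ and $\rho_3\le\Delta^2\log(e/\Delta^2)/N\le\rho_2$, so no new construction is needed. Otherwise take $n=\max\{2,\lfloor(\bar\Delta^2/r)^{1/3}\rfloor\}$, so that $r/\bar\Delta^2\le8/n^3$. Since $L_0\le r$ and $\Delta^2/N\le r$,

$$L_1/\epsilon^2\le128c_\star/n^3,\qquad x\le8c_\star(\log n)/n^3.$$

Thus (I) holds. Finally, $\Delta^2\log(1/\bar\Delta^2)\le1$ and $\log(e\bar\Delta^2/r)\le C\log n$ give $\rho_3\le C\epsilon^2x+\rho_2$.

*The number of actions.* If $K<2^{800}$, then $\rho_4\le C\rho_3$. If $\Delta^2\log K<1$, then $\rho_4\le\rho_2$. Otherwise take $n=\lfloor K^{1/800}\rfloor$. Then $2\le n\le|\mathcal A|$ and $100\log(2n)\le\frac14\log K\le\kappa\epsilon$.

If $\Delta\ge1$, then $x\le c_\star\rho_4\le c_\star$. If $\Delta<1$, then $x\le c_\star(\log K)/N\le c_\star/\log K\le c_\star\Delta^2$. In both cases $x\le16c_\star\epsilon^2$, so (II) holds. Here $\epsilon^2x\ge c\rho_4$. □

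### A.4 The Earlier Bound at Small Temperatures

Apart from terms proportional to $\lambda$, the appendix of [21] gives the constants in (5) as

$$c_1=\frac{8R_{max}^2}{\sqrt2(1-\gamma)^2},\qquad c_2=w_{max}^2\phi_{max}^2(1+\gamma)^2,\qquad c_3=\tfrac12\gamma^2\kappa^2\phi_{max}^4,$$

where $w_{max}$ bounds the norm of the weights. Take $\gamma=1/2$, $H=1$, and one block of case (II) with

$$|\mathcal A|=n=\lceil e^{N^{3/4}}\rceil,\quad \epsilon=\tfrac14,\quad \kappa=400\log(2n),\quad L_1=0,\quad x=\frac{\log n}{32N}.$$

Condition (II) holds for large $N$. In each test all actions share one intercept. Move $\gamma$ times this intercept into the reward and delete the first coordinate of the weights. The rewards are at most $1/8\le R_{max}$ in absolute value. We may take $w_{max}=\phi_{max}=1/2$, and $w^*=e_\theta/2$ has zero Bellman error. Also $v\equiv0$.

The tests indexed by $U$ now have total probability $x$ and residual $f_U-h\mathbf 1\{\theta\in U\}$. The functions $U\mapsto h\mathbf 1\{\theta\in U\}$ are at mutual $L^2$ distance $h/\sqrt2$. Decode any $w\in\mathbb R^n$ by the label whose function is nearest to $U\mapsto f_U$. If this label is wrong, then $\|\widetilde B_w\|_\nu^2\ge\gamma^2xh^2/8$.

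The proof of Lemma 6 applies to this decoder. So every estimator has, for some $\theta$, error at least $cN^{-1/4}$ with probability at least $1/7$. With $\delta=1/8$, however, (5) equals $O(N^{-1/2})$ plus terms proportional to $\lambda$. Taking $N$ large and then $\lambda$ small contradicts (5) with these constants.
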